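# Sample-Efficient Abstraction of Underactuated Linear Systems by Recombining Noise Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampling-based abstractions of underactuated linear systems group $m$ time steps so that the controller can steer to fixed target points. We ask what this grouping does to the number of noise samples required. We assume that the noise is i.i.d. over time, that it can be sampled at single steps, and that the partition is a uniform grid of $M$ regions. All our confidence sets are valid for every noise distribution. The count-based probability intervals in current use need $\Omega(M)$ samples to reach small total width. We construct intervals that recombine samples across the grouped steps. For an invertible system matrix and fixed accuracy, their sample size is optimal at every individual noise distribution, up to logarithms and a polynomial in $m$ and the dimension. If the noise also has a bounded density and the domain is fixed, this size is $\tilde\Theta(M^{1/m})$. Under the same conditions and for $m\ge2$, ambiguity sets of arbitrary shape reach a fixed small diameter with $O(M^{1/(2m)})$ samples, and this order is optimal. For $m=2$, we prove that interval models need $\Omega(\sqrt M)$ samples even to reach small diameter.

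## 1 Introduction

An unmanned aerial vehicle (UAV) that must reach a goal while avoiding obstacles is often modeled as a linear system with six state variables, three inputs, and additive noise. Badings et al. (2022) compute controllers for such systems without knowing the noise distribution. Each action of their abstraction steers the noiseless state to a *target point*. Noise samples then give probably approximately correct (PAC) bounds on the transition probabilities, and these define an interval Markov decision process (iMDP).

Three inputs cannot place six state variables in one step. The method therefore *groups* $m$ time steps into one, with $m=2$ for the UAV. Its statistical step treats the grouped noise as an arbitrary random vector and counts how often it falls in each region. With $M$ regions, intervals of small total width then need $\Omega(M)$ samples. For a grid of side $h$ in dimension $n$, this is $\Omega(h^{-n})$.

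However, grouped noise is a sum of $m$ independent terms. This suggests the following problem:

> Given a linear system whose time steps are grouped, how many noise samples are needed for a tight abstraction that remains valid for every noise distribution?

**Recombination.** From $N$ grouped samples, we can form $N^m$ sums by taking each step's noise from any of the samples. These sums are strongly dependent, so they cannot be inserted into a binomial or scenario bound. How much they reveal depends on the unknown distribution. The difficulty is to determine this from the data.

**Contributions.** We consider i.i.d. noise, single-step samples, and uniform grids.

1. We give closed-form PAC intervals from the recombined samples, valid for all noise distributions (Theorem 1).
2. For an invertible system matrix, we determine how many samples intervals of small total width need at each distribution. For fixed accuracy, our upper and lower bounds agree up to logarithms and a polynomial in $n$ and $m$ (Theorem 2).
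3. If moreover the noise has a bounded density, we determine the exact order in $M$ for ambiguity sets of any shape (Theorem 3). For $m=2$, iMDPs cannot attain this order (Theorem 4).

For $m\ge 2$, an invertible system matrix, a bounded noise density, and a fixed domain and accuracy, the sample sizes are as follows. The constants depend on the system, the domain and the density bound.

| Method | Required to be small | Samples |
|---|---|---|
| Scenario or Clopper–Pearson intervals | total width | $\Omega(h^{-n})$ |
| Best intervals | total width | $\tilde\Theta(h^{-n/m})$ |
| Best sets of any shape | diameter | $\Theta(h^{-n/(2m)})$ |

Full actuation with $n_u$ inputs forces $n/m\le n_u$. In this setting, the exponent for our intervals is therefore at most the *input* dimension.

### Related work

**Data-driven abstractions.** Badings et al. (2023) extend the guarantee on single intervals to the whole iMDP. Meggendorfer, Weininger, and Wienhöft (2024) show that the scenario intervals are a weaker form of Clopper–Pearson intervals. The tool DARSY (Badings et al. 2026) uses the latter, restricts them to a window of likely successors, and adds bounds on blocks of regions. Balls around the histogram are another option (Weissman et al. 2003). These constructions allow an arbitrary successor distribution, so the case $m=1$ of our lower bounds applies to them. It gives $\Omega(M)$ for intervals and $\Omega(\sqrt M)$ for any shape. Factored abstractions (Nazeri et al. 2026) save samples by assuming independent noise coordinates, which we do not assume.

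**Single properties.** For one fixed objective, concentration of value functions avoids a polynomial dependence on the number of successors (Azar, Munos, and Kappen 2013). We study the accuracy of the abstraction itself, which can then be reused for any property.

**Estimating convolutions.** The recombined estimator is a classical U-statistic (Hoeffding 1948). Under regularity conditions, densities of sums can be estimated at the parametric rate (Frees 1994; Schick and Wefelmeyer 2004; Giné and Mason 2007). This is the closest statistical precedent for our work. Tail bounds for such statistics involve partial expectations under the unknown distribution (Giné, Latała, and Zinn 2000; Kim and Vu 2000). Our bounds are computed from the data and need no regularity to be valid.

**Proof techniques.** We use sample compression (Littlestone and Warmuth 1986), thresholding (Donoho and Johnstone 1994), and risk estimation on a split sample (Robins and van der Vaart 2006). Our certificate in Sect. 4 is a higher-order form of collision testing (Goldreich and Ron 2000). The lower bounds use contamination (Bahadur and Savage 1956), a birthday argument as in Lee and Barber (2021), and equalizing coin flips (Molloy and Reed 2002).

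## 2 Foundations and Outline

We write $[m]=\{1,\dots,m\}$ and $x_+=\max(x,0)$. Convolution of measures is denoted by $*$. A tilde in $\tilde O$ or $\tilde\Theta$ hides logarithmic factors.

### 2.1 Linear systems with grouped steps

The system is
$$x_{k+1}=Ax_k+Bu_k+q_k+w_k,$$
with state $x_k\in\mathbb R^n$, input $u_k\in\mathcal U\subset\mathbb R^{n_u}$, and known $A$, $B$ and $q_k$.

**Assumption 1.** The $w_k$ are i.i.d. with an unknown law $\mathbb P$ on $\mathbb R^n$. The data are $mN$ independent samples $w_{i,t}\sim\mathbb P$, for $i\in[m]$ and $t\in[N]$.

The data are thus $N$ grouped samples whose $m$ constituents have been kept. We call $(w_{i,t})_{t\in[N]}$ *batch* $i$.

The group size $m$ is chosen so that $[B,AB,\dots,A^{m-1}B]$ has rank $n$. An action with target point $d$ applies $m$ inputs that bring the noiseless state to $d$. The successor state is then $d+W$, where
$$W=\sum_{i=1}^m A^{i-1}w^{(i)},\qquad w^{(1)},\dots,w^{(m)}\ \text{i.i.d. with law }\mathbb P .$$
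Properties are evaluated on this grouped system.

### 2.2 Finite-state abstractions

Let $R=[0,h)^n$. The regions $R_1,\dots,R_M$ are distinct cells of the grid $\{hz+R: z\in\mathbb Z^n\}$, and their total volume is $V=Mh^n$. The rest of $\mathbb R^n$ is an absorbing region $R_0$. The regions may also be just a window of a larger grid. There are $T$ target points, and the transition probabilities are
$$p_j(d)=\Pr(d+W\in R_j),\qquad j=0,\dots,M.$$

**Definition 1.** A *method* maps the data to a set $\Gamma(d)$ of distributions on $\{0,\dots,M\}$ for each target $d$. Fix $\beta\in(0,1)$. The method is *sound* if, for every law $\mathbb P$ on $\mathbb R^n$, with probability at least $1-\beta$ we have $p(d)\in\Gamma(d)$ for all targets. It is an *interval method* if $\Gamma(d)$ is defined by bounds $\underline p_j\le p_j\le\bar p_j$.

**Definition 2.** The *diameter* of $\Gamma(d)$ is $\sup\{\|p-p'\|_1:p,p'\in\Gamma(d)\}$. The *total width* of a family of intervals is $\sum_{j=1}^M(\bar p_j-\underline p_j)$.

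The diameter is at most twice the total width.

If $p(d)\in\Gamma(d)$ for all targets, robust value iteration gives a controller and a valid lower bound on its reach-avoid probability (Badings et al. 2023). If all diameters are at most $\varepsilon$, each Bellman update loses at most $\varepsilon/2$, because values lie in $[0,1]$. Over $K$ grouped steps, the guarantee is then within $K\varepsilon/2$ of the optimal value of the abstraction with known probabilities.

### 2.3 Outline

Sect. 3 treats intervals, Sect. 4 treats general ambiguity sets, and Sect. 5 gives examples. The theorems are proved in Appendix A.

## 3 Recombination-Based Probability Intervals

Let $X_{i,t}=A^{i-1}w_{i,t}$. Denote its law by $\mu_i$, and the empirical law of $X_{i,1},\dots,X_{i,N}$ by $\hat\mu_i$. For $S\subseteq[m]$, let $\mu_S$ and $\hat\mu_S$ be the convolutions of these laws over $i\in S$. Both equal $\delta_0$ if $S=\varnothing$. The recombined estimate of $p_j(d)$ is
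$$\hat p_j(d)=\hat\mu_{[m]}(R_j-d),$$
the fraction of the $N^m$ sums that lead to $R_j$.

**Definition 3.** The *concentration* of a measure $\nu$ is $Q(\nu)=\sup_x\nu(x+R)$, which is Lévy's concentration function for the cell $R$. We write $Q_S=Q(\mu_S)$ and $\hat Q_S=Q(\hat\mu_S)$.

### 3.1 Bounds for the transition probabilities

One sample of batch $i$ contributes at most $\hat Q_{[m]\setminus\{i\}}/N$ to $\hat p_j(d)$. If the other steps spread the state over many cells, this is far below $1/N$. Our first theorem shows that such observable quantities control the error.

**Theorem 1 (PAC intervals by recombination).** *Let $L=\ln(m2^mTM/\beta)$ and*
$$r=\sum_{S\subsetneq[m]}\Big(\frac LN\Big)^{(m-|S|)/2}\hat Q_S^{1/2}.$$
*Under Assumption 1, the intervals*
$$\underline p_j=\Big(\sqrt{\hat p_j(d)}-r\Big)_+^2,\qquad \bar p_j=\min\Big\{1,\Big(\sqrt{\hat p_j(d)}+r\Big)^2\Big\},\qquad j\in[M],$$
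*together with $[0,1]$ for $j=0$, form a sound method.*

### 3.2 The number of samples

The sample size is governed by the quantity
$$N_*=\max_{S\subsetneq[m]}\,(MQ_S)^{1/(m-|S|)} .$$
It depends on $\mathbb P$ and always lies between $M^{1/m}$ and $M$.

**Theorem 2 (Sample size at each distribution).** *Let Assumption 1 hold with any law $\mathbb P$. Let $\varepsilon\in(0,1]$ and $\Lambda=L+mn\ln(3N)$.*

*(a) If $N\ge256\,m^2\Lambda N_*/\varepsilon^2$, then with probability at least $1-\beta$, the intervals of Theorem 1 have total width at most $\varepsilon$ for every target.*

*(b) Suppose that $A$ is invertible and $N\le N_*/(64m)$. For every sound interval method and every target, the total width under $\mathbb P$ is at least $1$ with probability at least $1-5\beta$.*

Part (b) holds at each $\mathbb P$ separately. It therefore also applies to a sound method that was designed with this particular $\mathbb P$ in mind. Applying it with $m=1$ to the law of $W$ shows that sound intervals for arbitrary grouped noise need more than $M/64$ samples. Badings et al. (2022) assign probability zero to regions without samples, a simplification that Definition 1 does not allow.

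### 3.3 Practical use of Theorem 1

For $m=2$, the radius is
$$r=\frac LN+\sqrt{\frac LN}\Big(\hat Q_{\{1\}}^{1/2}+\hat Q_{\{2\}}^{1/2}\Big).$$
A single radius serves all transitions, and $N_*$ need not be known. Any upper bound on $\hat Q_S$ preserves soundness, such as the largest mass of a grid-aligned cube of side $2h$. The output is an ordinary iMDP with unchanged states and actions. The saving is in samples, since forming all the sums still takes order $N^m$ operations.

## 4 Ambiguity Sets Beyond Intervals

An interval method must allow for an unobserved spike in each region, and the resulting iMDP admits all these spikes at once. Other shapes can avoid this cost. We analyze them under the following condition, which affects tightness but is never needed for soundness.

**Definition 4.** For $b\ge1$, the noise is *$b$-spread* if each $\mu_i$ has a density bounded by $b/V$.

If $A$ is invertible, $\mathbb P$ has a bounded density, and the domain is fixed, this holds with $b$ independent of $h$. No smoothness is required.

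**Theorem 3 (Sets of arbitrary shape).** *Let Assumption 1 hold.*

*(a) For all $n$, $m\ge2$, $b$, $\beta$ and $\varepsilon>0$, there are a constant $C=C(n,m,b,\beta,\varepsilon)$ and a sound method with the following property. If the noise is $b$-spread and $N\ge CM^{1/(2m)}$, then with probability at least $1-\beta$, every $\Gamma(d)$ has diameter at most $\varepsilon$.*

*(b) Let $m\ge1$, let the noise be $b$-spread, and let $d$ be a target with $p_0(d)\le1/2$. If $N\le\frac1m(M/(4b))^{1/(2m)}$, then for every sound method, $\Gamma(d)$ has diameter at least $1/2$ with probability at least $1-3\beta$.*

The method in (a) returns $\ell_1$-balls. It estimates the characteristic function of each step and then certifies the error in the $L^{2m}$ norm. The certificate uses coincidences between two sums of $m$ rounded samples. There are about $N^{2m}$ such pairs of sums, which explains the exponent.

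Large total width does not by itself imply large diameter, since tight lower bounds can make the upper bounds irrelevant. For two grouped steps, we rule this out.

**Theorem 4 (Separation for two steps).** *Let Assumption 1 hold with $m=2$, $A$ invertible, and $b$-spread noise. Let $d$ be a target with $p_0(d)\le1/2$. There is $c=c(n,A,b,\beta)>0$ such that, if $N\le c\sqrt M$, then for every sound interval method, $\Gamma(d)$ has diameter at least $1/2$ with probability at least $1-29\beta$.*

For $m=2$ and small fixed $\beta$ and $\varepsilon$, reaching diameter $\varepsilon$ thus takes $\tilde\Theta(M^{1/2})$ samples with iMDPs and $\Theta(M^{1/4})$ with balls.

## 5 Examples

We fix the system, the noise, the domain and the accuracy, and let $h\to0$. These are asymptotic comparisons, and we report no experiments.

**Noise with a density.** If the noise is $b$-spread, then $MQ_S\le b$ for all $S\ne\varnothing$. Hence $N_*=M^{1/m}$ as soon as $M\ge b^m$. The UAV dynamics have $n=6$, $m=2$ and invertible $A$. With i.i.d. noise of bounded density, count-based intervals need $\Omega(h^{-6})$ samples, our intervals need $\tilde O(h^{-3})$, and our balls need $O(h^{-3/2})$. A single-input system has $m\ge n$, so with $b$-spread noise our intervals need $\tilde O(1/h)$ samples in any state dimension. The constant $b$ can be exponential in $n$.

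**Noise that enters with the input.** Let $w=B\zeta+w'$, where $\zeta\in\mathbb R^{n_u}$ has bounded support and bounded density, and $w'$ is arbitrary and independent of $\zeta$. The matrix $[A^{i-1}B]_{i\in S}$ has rank $k_S\ge n-n_u(m-|S|)$. The contribution of $\zeta$ to $\mu_S$ has a bounded density on the range of this matrix, and adding an independent vector cannot increase $Q$. Thus $Q_S=O(h^{k_S})$ and $N_*=O(h^{-n_u})$. This holds even if $A$ is singular and $w$ has no density.

**Intermittent noise.** If $w=0$ with probability $1/2$, then $Q_S\ge2^{-|S|}$, so $N_*\ge M/2^{m-1}$. For invertible $A$, Theorem 2(b) shows that no sound interval method reaches small total width with $o(M)$ samples. The intervals of Theorem 1 remain valid in this case, because the large values of $\hat Q_S$ widen them.

## 6 Concluding Remarks and Future Work

Grouping time steps was introduced to obtain full actuation. For i.i.d. noise that is sufficiently spread, it also reduces the number of samples from order $M$ to an $m$-th or $2m$-th root of $M$. The guarantees remain distribution-free.

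**Intervals for longer groups.** For $m\ge3$, we have determined the sample size for small total width. For iMDPs of small diameter under $b$-spread noise, our results only place it between $\Omega(M^{1/(2m)})$ and $\tilde O(M^{1/m})$.

**Computation.** We have not optimized the constant in Theorem 3(a) or studied the cost of evaluating its integrals.

**Correlated noise.** Recombination needs independence between the steps of a group. It does not apply directly to temporally correlated turbulence.

## A Proofs

We begin with two concentration bounds. The first is the Chernoff bound on the square-root scale.

**Lemma 1.** *Let $\bar Y$ be the average of $N$ i.i.d. variables in $[0,c]$ with mean $y$. Let $L>0$ and $\tau=\sqrt{L/N}$. Each of the events $\sqrt{\bar Y}>\sqrt y+\tau\sqrt c$ and $\sqrt{\bar Y}<\sqrt y-\tau\sqrt c$ has probability at most $e^{-L}$.*

*Proof.* We may assume $c=1$ and $y>0$. By convexity, each variable satisfies $\mathbb E e^{\lambda Y}\le\exp(y(e^\lambda-1))$. For a threshold $a>0$ on either side of $y$, take $e^\lambda=\sqrt{a/y}$. Since $\lambda\ge1-\sqrt{y/a}$, the tail beyond $a$ has probability at most
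$$\exp\big(N(-\lambda a+\sqrt{ay}-y)\big)\le\exp\big(-N(\sqrt a-\sqrt y)^2\big).$$
Choose $\sqrt a=\sqrt y\pm\tau$. The lower event is empty if $\sqrt y\le\tau$. ∎

**Lemma 2.** *Fix $S\subseteq[m]$, a translate $D$ of $R$, and any $L>0$, and let $\tau=\sqrt{L/N}$. With probability at least $1-m2^me^{-L}$,*
$$\Big|\sqrt{\hat\mu_S(D)}-\sqrt{\mu_S(D)}\Big|\le\sum_{I\subsetneq S}\tau^{|S|-|I|}\hat Q_I^{1/2}.$$

*Proof.* Relabel so that $S=[s]$. We replace true laws by empirical ones, one batch at a time. For $I\subseteq S$ and $0\le i\le s$, define
$$H_{I,i}=\hat\mu_{I\cap[i]}*\mu_{I\setminus[i]},\qquad a_{I,i}=Q(H_{I,i})^{1/2}.$$
The supremum in $Q$ can be taken over rational points, so $a_{I,i}$ is measurable.

Let $i\in I$ and condition on the batches before $i$. For any translate $D'$ of $R$,
$$H_{I,i}(D')=\frac1N\sum_{t=1}^N H_{I\setminus\{i\},i}(D'-X_{i,t}).$$
The measure on the right is fixed by the conditioning. The summands are therefore i.i.d., lie in $[0,a_{I\setminus\{i\},i}^2]$, and have mean $H_{I,i-1}(D')$. We apply Lemma 1 in two ways.

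First, take $I=S$ and $D'=D$. Except with probability $2e^{-L}$,
$$\Big|\sqrt{H_{S,i}(D)}-\sqrt{H_{S,i-1}(D)}\Big|\le\tau a_{S\setminus\{i\},i}.\tag{1}$$

Second, let $I\subsetneq S$, and choose translates $D_k$ with $H_{I,i-1}(D_k)\uparrow a_{I,i-1}^2$. The events $a_{I,i}<\sqrt{H_{I,i-1}(D_k)}-\tau a_{I\setminus\{i\},i}$ increase with $k$, and each has conditional probability at most $e^{-L}$. Hence, except with probability $e^{-L}$,
$$a_{I,i-1}\le a_{I,i}+\tau a_{I\setminus\{i\},i}.\tag{2}$$

All instances of (1) and (2) hold, except with probability $(s2^{s-1}+s)e^{-L}\le m2^me^{-L}$. For $i\notin I$, we have $a_{I,i-1}=a_{I,i}$. Downward induction from $a_{I,s}=\hat Q_I^{1/2}$ gives
$$a_{I,i}\le\sum_{J\subseteq I\setminus[i]}\tau^{|J|}\hat Q_{I\setminus J}^{1/2}\qquad(I\subsetneq S).$$
Insert this into (1) and sum over $i$. The total deviation is at most
$$\sum_{i=1}^s\ \sum_{J\subseteq\{i+1,\dots,s\}}\tau^{1+|J|}\hat Q^{1/2}_{S\setminus(\{i\}\cup J)}.$$
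Each nonempty subset of $S$ occurs exactly once as $\{i\}\cup J$, which proves the claim. ∎

### A.1 Proof of Theorem 1

Apply Lemma 2 with $S=[m]$ and $D=R_j-d$, and take a union bound over the $TM$ pairs $(d,j)$. ∎

### A.2 Proof of Theorem 2

**Bounding the empirical concentrations.** Let $\sigma=2\sqrt{\Lambda/N}$. The hypothesis of (a) gives $N>\Lambda\ge n$. We claim that, with probability at least $1-\beta$,
$$\hat Q_S^{1/2}\le Q_S^{1/2}+\sum_{I\subsetneq S}\sigma^{|S|-|I|}\hat Q_I^{1/2}\qquad\text{for all }S\subsetneq[m].\tag{3}$$

This is trivial for $S=\varnothing$. Otherwise, take a cube $x+R$ that attains $\hat Q_S$. Raise each coordinate of $x$ to the smallest value of that coordinate among the atoms in the cube. No atom leaves the cube. A maximizing cube is thus determined by $n$ atoms, and hence by $n$ sample indices from each batch in $S$. There are at most $N^{mn}$ choices of these indices.

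Fix one choice and let $D$ be the cube it determines. Delete exactly $n$ samples from each batch in $S$, including the chosen ones. Let $\hat\mu'_I$ be the empirical convolutions of the remaining samples, which are independent of $D$. Put $\theta=(N-n)/N$. Counting the tuples that use a deleted sample gives
$$\hat\mu_S(D)\le\theta^{|S|}\hat\mu'_S(D)+\frac nN\sum_{i\in S}\hat Q_{S\setminus\{i\}}.\tag{4}$$

Apply Lemma 2 to the remaining samples, conditionally on the deleted ones, with $\Lambda$ in place of $L$. Multiply the result by $\theta^{|S|/2}$ and use $\theta^{|I|}\hat\mu'_I\le\hat\mu_I$. Except with probability $m2^me^{-\Lambda}$, we obtain
$$\sqrt{\theta^{|S|}\hat\mu'_S(D)}\le Q_S^{1/2}+\sum_{I\subsetneq S}(\Lambda/N)^{(|S|-|I|)/2}\hat Q_I^{1/2}.$$
Over all sets $S$ and all choices of indices, the failure probability is at most $m4^mN^{mn}e^{-\Lambda}\le\beta$. Taking square roots in (4) and using $n\le\Lambda$ proves (3).

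**Upper bound.** Define
$$v=\sigma\sqrt{N_*},\qquad g=(1+v)^m-1,\qquad y_S=(M\hat Q_S)^{1/2}N_*^{-(m-|S|)/2}.$$
The hypothesis gives $mv\le\varepsilon/8$, so $g\le\varepsilon/7$. By (3) and the definition of $N_*$,
$$y_S\le1+\sum_{I\subsetneq S}v^{|S|-|I|}y_I .$$
Hence $Y=\max_{S\subsetneq[m]}y_S$ satisfies $Y\le1+gY$. Since $\sqrt{L/N}\le\sigma$,
$$r\sqrt M\le\sum_{S\subsetneq[m]}v^{m-|S|}y_S\le gY\le\frac g{1-g}\le\frac\varepsilon6 .$$
Interval $j$ has width at most $4r\sqrt{\hat p_j(d)}+r^2$, and $\sum_{j=1}^M\sqrt{\hat p_j(d)}\le\sqrt M$. The total width is therefore at most $4\varepsilon/6+\varepsilon^2/36\le\varepsilon$.

**Lower bound.** Fix a target $d$ and a set $S\subsetneq[m]$. Let $k=m-|S|$, pick $i_0\notin S$, and choose $x$ with $\mu_S(x+R)\ge Q_S/2$. Since $A$ is invertible, for each $j\in[M]$ there is $v_j$ with $A^{i_0-1}v_j+x+R=R_j-d$. With $\alpha=1/(2mN)$, define
$$\mathbb P_j=(1-\alpha)\mathbb P+\tfrac\alpha2\delta_0+\tfrac\alpha2\delta_{v_j}.$$
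Consider the event that the steps in $S$ use the component $\mathbb P$, step $i_0$ uses $\delta_{v_j}$, and all other steps use $\delta_0$. As $(1-\alpha)^{|S|}\ge1/2$, this event shows that under $\mathbb P_j$, the probability of reaching $R_j$ is at least
$$\vartheta=\tfrac14(4mN)^{-k}Q_S .$$

The law of the data under $\mathbb P_j$ dominates $(1-\alpha)^{mN}\ge1/2$ times their law under $\mathbb P$. Soundness at $\mathbb P_j$ therefore gives $\Pr_{\mathbb P}(\bar p_j<\vartheta)\le2\beta$. By Markov's inequality,
$$\Pr\nolimits_{\mathbb P}\big(\bar p_j\ge\vartheta\text{ for at least }M/2\text{ indices }j\in[M]\big)\ge1-4\beta.\tag{5}$$

Now let $S$ attain $N_*$. On the event in (5),
$$\sum_{j=1}^M\bar p_j\ge\frac{M\vartheta}2=\frac18\Big(\frac{N_*}{4mN}\Big)^k\ge2 .$$
Soundness at $\mathbb P$ gives $\sum_j\underline p_j\le1$, except with probability $\beta$. This proves (b). ∎

### A.3 Proof of Theorem 3

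In this subsection, $\|\cdot\|$ is the $L^{2m}$ norm on the torus $[0,1)^n$, which has measure one. The characteristic function of a random vector $Z\in\mathbb Z^n$ is $\varphi(\xi)=\mathbb Ee^{2\pi\mathrm i\xi\cdot Z}$.

**Lemma 3.** *Let $\psi$ be a fixed bounded measurable function, and let $\Delta=\|\varphi-\psi\|$. Let $\hat\varphi_1,\dots,\hat\varphi_{2m}$ be the empirical characteristic functions of independent blocks of $N_0$ samples of $Z$. Then*
$$U=\operatorname{Re}\int\prod_{a=1}^m(\hat\varphi_a-\psi)\,\overline{(\hat\varphi_{m+a}-\psi)}\,d\xi$$
*satisfies $\mathbb EU=\Delta^{2m}$ and $\mathbb EU^2\le(\Delta^2+\|\varphi\|/N_0)^{2m}$.*

*Proof.* The formula for the mean follows from independence. Let $g=\varphi-\psi$, and expand the integral using $\hat\varphi_a-\psi=g+(\hat\varphi_a-\varphi)$. This gives $\sum_{S\subseteq[2m]}U_S$, where $S$ records the centered factors. Terms with different $S$ are orthogonal.

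Let $s=|S|$, and let $G$ be the product of the other $2m-s$ factors, so that $|G|=|g|^{2m-s}$. Define
$$F\big((z_a)_{a\in S}\big)=\int G(\xi)\exp\Big(2\pi\mathrm i\,\xi\cdot\sum_{a\in S}\pm z_a\Big)d\xi,$$
with minus signs for $a>m$. The term $U_S$ is the average, over all $N_0^s$ tuples of samples, of $F$ centered in each argument. These summands are orthogonal, and centering is a contraction in $L^2$. Thus
$$\mathbb E|U_S|^2\le N_0^{-s}\,\mathbb E|F|^2\le N_0^{-s}\iint|g(\xi)|^{2m-s}|g(\xi')|^{2m-s}|\varphi(\xi-\xi')|^s\,d\xi\,d\xi'.$$
By Hölder's inequality, $\int|g(\xi)|^{2m-s}|\varphi(\xi-\xi')|^sd\xi\le\Delta^{2m-s}\|\varphi\|^s$. By Jensen's inequality, $\int|g|^{2m-s}\le\Delta^{2m-s}$. Hence $\mathbb E|U_S|^2\le(\|\varphi\|/N_0)^s\Delta^{2(2m-s)}$. Summing over $S$ completes the proof. ∎

**Construction.** Fix an integer $\kappa>m$, to be chosen below, and set
$$\delta=h/\kappa,\qquad M'=\kappa^nM,\qquad \eta=(1+m/\kappa)^n-(1-m/\kappa)^n.$$
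Round each $X_{i,t}$ to $\lfloor X_{i,t}/\delta\rfloor\in\mathbb Z^n$. Let $\varphi_i$ be the characteristic function of the rounded law of step $i$.

Let $\ell$ be the smallest odd integer with $\ell\ge8\ln(2m/\beta)$. From each batch, take $2m\ell+1$ disjoint blocks of size $N_0=\lfloor N/(2m\ell+1)\rfloor$. If $N_0=0$, return the whole simplex. Otherwise, do the following for each $i$.

1. Let $\hat\varphi$ be the empirical characteristic function of the first block. Set $\psi_i=\hat\varphi\,\mathbf 1\{|\hat\varphi|>2\lambda\}$, where $\lambda^2=4\ln(M'N_0)/N_0$.
2. From the other blocks, compute $\ell$ copies of the statistic $U$ of Lemma 3 with $\psi=\psi_i$. Let $U^*$ be their median, and set
$$\hat\Delta_i=\max\Big\{\sqrt{80m\|\psi_i\|/N_0},\ \ 80m/N_0,\ \ (2U^*_+)^{1/(2m)}\Big\}.\tag{6}$$

Let $\tilde f(z)$ be the real part of the $z$-th Fourier coefficient of $\prod_i\psi_i$. Define
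$$\tilde p_j(d)=\sum_{z:\,d+\delta z\in R_j}\tilde f(z),\qquad \varrho=\sqrt{M'}\Big((1+2\sqrt\eta)\prod_i(\|\psi_i\|+\hat\Delta_i)-\prod_i\|\psi_i\|\Big).$$
The method returns the set $\Gamma(d)$ of distributions $p$ with $\sum_{j=1}^M|p_j-\tilde p_j(d)|\le\varrho$. Its diameter is at most $4\varrho$.

**Soundness.** Let $\mathbb P$ be arbitrary. Condition on the first block, and put $\Delta_i=\|\varphi_i-\psi_i\|$. Suppose that $\Delta_i$ exceeds the first two terms in (6), since otherwise $\Delta_i\le\hat\Delta_i$. From $\|\varphi_i\|\le\|\psi_i\|+\Delta_i$ we get $\|\varphi_i\|/(N_0\Delta_i^2)\le1/(40m)$. Lemma 3 then gives
$$\operatorname{Var}U\le(e^{1/20}-1)\Delta_i^{4m}\le\Delta_i^{4m}/16 .$$
By Chebyshev's inequality, $\Pr(U<\Delta_i^{2m}/2)\le1/4$. By Hoeffding's inequality, the same event for the median has probability at most $e^{-\ell/8}\le\beta/(2m)$. So with probability at least $1-\beta$, we have $\Delta_i\le\hat\Delta_i$ for all $i$. We work on this event.

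Let $Z$ be the sum of the $m$ rounded terms of $W$, and let $f$ be its mass function. Parseval's identity and Hölder's inequality give
$$\|f\|_2\le\prod_i(\|\psi_i\|+\hat\Delta_i),\qquad \|f-\tilde f\|_2\le\prod_i(\|\psi_i\|+\hat\Delta_i)-\prod_i\|\psi_i\| .$$
For the second bound, we expand $\prod_i(\psi_i+(\varphi_i-\psi_i))$ first.

Both $d+W$ and $d+\delta Z$ lie in the cube $d+\delta Z+[0,m\delta)^n$. Call $z$ *ambiguous* if its cube is contained in none of $R_0,\dots,R_M$. Each $R_j$ with $j\ge1$ meets at most $(\kappa+m)^n$ such cubes and contains at least $(\kappa-m)^n$ of them. So there are at most $\eta M'$ ambiguous points. Moreover, exactly $M'$ points $d+\delta z$ lie outside $R_0$. Two uses of the Cauchy–Schwarz inequality give, for every $d$,
$$\sum_{j=1}^M|p_j(d)-\tilde p_j(d)|\le2\sqrt{\eta M'}\,\|f\|_2+\sqrt{M'}\,\|f-\tilde f\|_2\le\varrho .$$

**Tightness.** Now let the noise be $b$-spread. Choose $\kappa$ so that $2\sqrt\eta\,b^m\le\varepsilon/8$. Put $\gamma=(M')^{1/(2m)}$ and $\omega=\gamma/N_0$. Below, $o(1)$ denotes a bound that tends to zero with $\omega$ and otherwise depends only on $n,m,b,\beta,\varepsilon$.

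Each rounded law has atoms of mass at most $\delta^nb/V=b/M'$. Since $|\varphi_i|\le1$, Parseval's identity gives
$$\|\varphi_i\|^{2m}\le\int|\varphi_i|^2\le b/M',\qquad\text{so}\qquad\gamma\|\varphi_i\|\le b.$$

Fix $\xi$. If $|\hat\varphi(\xi)-\varphi_i(\xi)|\le\lambda$, the thresholding rule gives $|\psi_i(\xi)-\varphi_i(\xi)|\le\min\{|\varphi_i(\xi)|,3\lambda\}$. By Hoeffding's inequality for the real and imaginary parts, the opposite case has probability at most $4e^{-N_0\lambda^2/4}$, and the error is then at most $2$. Integrating over $\xi$ yields
$$\mathbb E(\gamma\Delta_i)^{2m}\le b(3\lambda)^{2m-2}+2^{2m+2}/N_0 .$$
For $\omega\le1$ we have $M'\le N_0^{2m}$ and $N_0\ge1/\omega$, so $\lambda=o(1)$. Because $m\ge2$, the right-hand side is $o(1)$. By Markov's inequality, except with probability $\beta/(2m)$,
$$\gamma\Delta_i=o(1)\qquad\text{and}\qquad\gamma\|\psi_i\|\le b+o(1).$$

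By Lemma 3, each copy of $U$ exceeds $2(\Delta_i^2+\|\varphi_i\|/N_0)^m$ with conditional probability at most $1/4$. The median does so with probability at most $\beta/(2m)$. Therefore, with probability at least $1-\beta$, for all $i$,
$$\gamma\hat\Delta_i\le\max\Big\{\sqrt{80m(b+o(1))\omega},\ \ 80m\omega,\ \ 2\sqrt{(\gamma\Delta_i)^2+b\omega}\Big\}=o(1).$$
Since $\sqrt{M'}=\gamma^m$, we obtain $\varrho\le2\sqrt\eta\,b^m+o(1)$. This is at most $\varepsilon/4$ once $\omega$ is below a constant. As $\gamma=\kappa^{n/(2m)}M^{1/(2m)}$, that condition follows from $N\ge CM^{1/(2m)}$ for a suitable $C$. This proves (a).

**Lower bound.** Let $s=(mN)^2$, so that $s^m\le M/(4b)$. Draw $s$ independent points from $\mathbb P$, and let $\mathbb P'$ be their empirical law. Let $p'$ be the transition distribution of target $d$ under $\mathbb P'$.

Under $\mathbb P'$, the grouped noise takes at most $s^m$ values. Under $\mathbb P$, we have $p_j(d)\le b/M$ for $j\ge1$. The regions $j\ge1$ with $p'_j=0$ therefore have total mass at least $1/2-1/4$ under $p(d)$. Hence $\|p'-p(d)\|_1\ge1/2$ for every realization of $\mathbb P'$.

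Generate data from $\mathbb P'$ by drawing $mN$ uniform indices from $[s]$. The indices are distinct with probability at least $1/2$. Condition on this event. The data then have the law of $mN$ independent samples from $\mathbb P$, so $p(d)\notin\Gamma(d)$ has conditional probability at most $\beta$. By soundness at each $\mathbb P'$, the event $p'\notin\Gamma(d)$ has conditional probability at most $2\beta$. So the diameter is at least $1/2$ with conditional probability at least $1-3\beta$. The diameter is computed from the data, so the same bound holds under $\mathbb P$. ∎

### A.4 Proof of Theorem 4

Write $p_j=p_j(d)$, and recall that $p_j\le b/M$ for $j\ge1$. We first show that most of the mass lies in regions whose lower bound is zero. We then move this mass to other regions.

**A conflict graph.** Fix $j\in[M]$. Tile the noise space by the cubes $C_z=hz+R$, each of which has $\mathbb P$-mass at most $b/M$. Write $z\to z'$ if $C_z+AC_{z'}$ meets $R_j-d$. Join distinct $z,z'$ by an edge if $z\to z'$ or $z'\to z$. Call $z$ *looped* if $z\to z$, and let $\lambda_j$ be the total $\mathbb P$-mass of the looped cubes.

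The relation $z\to z'$ confines $z+Az'$ to a set of diameter at most $(2+\|A\|_2)\sqrt n$. Since $A$ is invertible, all degrees are bounded by an integer $D=D(n,A)$. We take $D$ large enough that each $C_z+AC_z$ also meets at most $D$ of the sets $R_1-d,\dots,R_M-d$. Then $\sum_j\lambda_j\le D$. At most $D'=1+D+D^2$ vertices lie within graph distance two of any vertex.

**A law that misses region $j$.** Mark each cube independently with probability $1/2$. Keep $C_z$ if it is marked and not looped, none of its neighbors is marked, and an independent coin with success probability $2^{\deg z-D}$ succeeds. Every cube that is not looped is kept with the same probability $\theta=2^{-D-1}$.

Let $I$ be the union of the kept cubes. If $\mathbb P(I)>0$, the transition to $R_j$ has probability zero under the noise law $\mathbb P(\cdot\mid I)$. Under this law, soundness gives $\Pr(\underline p_j>0)\le\beta$. Averaging over $I$, we obtain
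$$\mathbb E_{\mathbb P}\big[G\,\mathbf 1\{\underline p_j>0\}\big]\le\beta,\qquad G=\mathbb E_I\big[\mathbb P(I)^{-2N}\,\mathbf 1\{\text{all }2N\text{ samples lie in }I\}\big].\tag{7}$$
Almost surely, every sample lies in a cube of positive mass, so $G$ is well defined.

Call the data *good* if the samples lie in cubes that are not looped and have pairwise graph distance at least three. Fix good data, and let $E$ be the event that all their cubes are kept. The closed neighborhoods of these cubes are disjoint, so $\Pr(E)=\theta^{2N}$. A cube at distance at least three from all of them is kept independently of $E$. Hence
$$\mathbb E_I[\mathbb P(I)\mid E]\le\theta+2ND'b/M .$$
By Jensen's inequality, for $c$ small enough,
$$G\ge\Big(1+\frac{2ND'b}{\theta M}\Big)^{-2N}\ge\exp(-4c^2D'b/\theta)\ge\frac12 .$$

The data fail to be good with probability at most $2N^2D'b/M+2N\lambda_j$. Together with (7), this gives
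$$\Pr\nolimits_{\mathbb P}(\underline p_j>0)\le2\beta+2c^2D'b+2N\lambda_j .$$
Multiply by $p_j$ and sum over $j$. Using $p_j\le b/M$ and $N/M\le c^2$, we find for small $c$ that
$$\mathbb E_{\mathbb P}\sum_{j=1}^Mp_j\mathbf 1\{\underline p_j>0\}\le2\beta+2c^2b(D'+D)\le3\beta .$$
By Markov's inequality, the sum is at most $1/8$, except with probability $24\beta$. On this event, the set $J_0=\{j\in[M]:\underline p_j=0\}$ satisfies $p(J_0)\ge3/8$.

**Moving the mass.** Apply (5) with $S=\varnothing$, for which $\vartheta=1/(256N^2)$. Choose $c$ so that also $256c^2b\le1/8$. Except with probability $4\beta$, there is then a set $J_1\subseteq[M]$ of exactly $256N^2$ indices with $\sum_{j\in J_1}\bar p_j\ge1$. It satisfies $p(J_1)\le1/8$.

Except with probability $\beta$, we also have $p\in\Gamma(d)$. Move all the mass of $J_0\setminus J_1$ into $J_1$. The lower bounds on $J_0$ are zero, and the unused capacity in $J_1$ is at least $1-p(J_1)$, so this can be done within the intervals. The resulting $p'\in\Gamma(d)$ satisfies
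$$\|p'-p\|_1=2p(J_0\setminus J_1)\ge\tfrac12 .$$
The three exceptional events have total probability at most $29\beta$. ∎
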